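# On energy barriers in tracking Dirichlet data for star-shaped Bernoulli problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Liu proposed a functional $J$ that tracks Dirichlet data for the exterior Bernoulli problem, and proved that its shape Hessian is coercive at a convex solution. We show that this local well-posedness has no global counterpart, even for constant data and a star-shaped fixed boundary. In every dimension $n\ge4$ we construct such a problem, with a unique and convex solution, and a star-shaped initial shape that is trapped: along every path of star-shaped domains to the solution, $J$ must rise by a factor $c\Theta^{n-3}$. Here $\Theta$, which may be arbitrarily large, is the ratio of the largest to the smallest radius of the fixed boundary. The order $\Theta^{n-3}$ is optimal, and for constant data there is no barrier when $n\le3$. For $n=3$ barriers appear with the Dirichlet datum $|x|^\gamma$, for every $\gamma>0$. In these examples all sufficiently fine Ritz–Galerkin problems have local minimizers far from the solution, provided that for $n\ge6$ a safety distance to the fixed boundary is imposed.

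## 1. Introduction

We consider the exterior Bernoulli problem without sources. A compact set $K\subset\mathbb R^n$ with boundary $\Sigma$, a constant $g>0$ and a smooth function $h>0$ on $\Sigma$ are given. One seeks a domain $\Omega$ with inner boundary $\Sigma$ and outer boundary $\Gamma$ on which the following problem is solvable:
$$
(\mathbf P)\qquad \Delta u=0\ \text{in }\Omega,\qquad u=h\ \text{on }\Sigma,\qquad u=0,\quad -\partial_{\mathbf n}u=g\ \text{on }\Gamma .
$$

We work in the star-shaped setting of [12, 16]. Let $K=\{\rho\hat x:\hat x\in\mathbb S^{n-1},\ 0\le\rho\le L(\hat x)\}$ with $L$ smooth and positive, and put
$$
X=C^{3,\alpha}(\mathbb S^{n-1}),\qquad X_L=\{r\in X:r>L\}.
$$
For $r>L$ write $D_r=\{\rho\hat x:0\le\rho<r(\hat x)\}$, $\Gamma_r=\partial D_r$ and $\Omega_r=D_r\setminus K$. A *solution* is an $r\in X_L$ for which $\Omega_r$ solves $(\mathbf P)$.

Least-squares methods impose one condition on $\Gamma_r$ and penalize the other. Let $u_r$ and $v_r$ be harmonic in $\Omega_r$ and equal to $h$ on $\Sigma$, with
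$$
-\partial_{\mathbf n}u_r=g,\qquad v_r=0\qquad\text{on }\Gamma_r .
$$
Put $q_r=-\partial_{\mathbf n}v_r$. Eppler and Harbrecht showed that tracking $q_r-g$ in $L^2$ gives an $H^1$-coercive shape Hessian under a curvature condition [12]. Tracking $u_r$ in $L^2$ does not [13], and neither does the Kohn–Vogelius functional [14]. Gong and Liu [16] obtained $H^1$-coercivity for Dirichlet tracking by using
$$
J(r)=\frac12\int_{\Gamma_r}(\partial_{\mathbf n}w)^2\,d\sigma,\qquad \Delta w=0\ \text{in }\Omega_r,\quad w=u_r\ \text{on }\Gamma_r,\quad w=0\ \text{on }\Sigma .
$$
Their theorem applies whenever the free boundary of the solution is convex. Since $w=u_r-v_r$, we have
$$
J(r)=\frac12\int_{\Gamma_r}(q_r-g)^2\,d\sigma. \tag{1.1}
$$
Thus $J$ coincides with the functional of [12], and our results concern both formulations.

Coercivity is used to prove local minimality [10] and local convergence of the Ritz–Galerkin method [15]. Later work analyses the Hessian of a complex-valued formulation [20] and convexity properties of the variational formulation near convex shapes [9]. None of these works decides whether a descent method for $J$ can reach the solution from a distant shape. For constant $h$ one may hope that it can, because $(\mathbf P)$ then has only one solution [1, 21].

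To measure the obstruction, define for $r_0\in X_L$
$$
\mathcal B(r_0)=\inf\Big\{\max_{0\le\tau\le1}J(p(\tau)):\ p\in C([0,1];X_L),\ p(0)=r_0,\ p(1)\text{ is a solution}\Big\}.
$$
If $\mathcal B(r_0)>J(r_0)$, no continuous descent path leads from $r_0$ to a solution. Our main result shows that the ratio of these two numbers can be arbitrarily large.

**Theorem 1.1.** *Let $n\ge3$, $\gamma\ge0$ and $\beta:=n-3+2\gamma>0$. There are $c,C>0$, depending only on $n$ and $\gamma$, with the following property. For every $\Theta\ge10$ there are smooth functions $r_0>L$, with $\min L=1/\Theta$ and $\max L=1$, and a number $g_0>0$, such that for $h=|x|^\gamma$ and $0<g\le g_0$:*

1. *problem $(\mathbf P)$ has a solution with strictly convex free boundary;*
2. *$J(r_0)\le C\Theta^{-\beta}$ and $\mathcal B(r_0)\ge c$.*

The choice $\gamma=0$ gives constant data in all dimensions $n\ge4$. By (1), the coercivity theorem of [16] applies to every example. The barrier persists after discretization.

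**Corollary 1.2.** *In Theorem 1.1 let $\Theta$ be sufficiently large. Let $V_N\subset X$ be finite-dimensional spaces with $\operatorname{dist}_X(r_0,V_N)\to0$, for instance the spherical harmonics of degree at most $N$. If $n\le5$, then for all large $N$ the functional $J$ has a local minimizer $r_N$ on $V_N\cap X_L$ such that*
$$
\|r_N-r^*\|_\infty\ge6\qquad\text{for every solution }r^* .
$$
*If $n\ge6$, the same holds on $V_N\cap\{r\ge L+\eta\}$ for every fixed $0<\eta<\min(r_0-L)$.*

For constant data, neither the range of dimensions nor the exponent in Theorem 1.1 can be improved.

**Theorem 1.3.** *Let $n\ge2$, $h\equiv1$, $g>0$ and $\Theta=\max L/\min L$. Then $(\mathbf P)$ has exactly one solution, and*
$$
\mathcal B(r_0)\le\Theta^{\max(n-3,0)}J(r_0)\qquad\text{for all }r_0\in X_L .
$$

The existence and uniqueness statement is classical; the estimate is the point of the theorem.

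The set $K$ in Theorem 1.1 carries many thin needles, whose size is the critical one of Cioranescu and Murat [7]. The lower bound on $\mathcal B$ uses the subharmonicity of $|\nabla v_r|$, in the spirit of the monotonicity formulas in [2]. Theorem 1.3 combines Lavrentiev's comparison by dilations with the Alt–Caffarelli functional [3] under obstacle constraints; see [5] for the problem with an outer obstacle.

Section 2 collects the basic facts. Theorem 1.1 and Corollary 1.2 are proved in Section 3, and Theorem 1.3 in Section 4. Section 5 discusses the mechanism and the scope of the results.

## 2. Preliminaries

We extend $v_r$ by zero outside $D_r$ and, when $h\equiv1$, by one on $K$. Functions on $\Gamma_r$ are also regarded as functions of $\hat x$. If $d\hat\sigma$ is the measure on $\mathbb S^{n-1}$, then
$$
d\sigma=A_r\,d\hat\sigma,\qquad A_r=r^{n-2}\sqrt{r^2+|\nabla r|^2},\qquad \hat x\cdot\mathbf n\,d\sigma=r^{n-1}d\hat\sigma .
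$$
The open ball of radius $R$ about the origin is denoted by $B_R$.

### 2.1. Two integral identities

In Section 4 the function $r>L$ is only Lipschitz. Then $\nabla v_r$ has a nontangential maximal function in $L^2(\Gamma_r)$, and it has the nontangential limit $-q_r\mathbf n$ almost everywhere [8, 17, 22]. We define $J(r)$ by (1.1). Applying the divergence theorem inside $\mu\Gamma_r$ and letting $\mu\uparrow1$ gives
$$
\int_{\Gamma_r}\phi\,q_r\,d\sigma=\int v_r\Delta\phi\,dx, \tag{2.1}
$$
$$
\int_{\Gamma_r}q_r^2\,Y\cdot\mathbf n\,d\sigma=\int\big(2\nabla v_r\cdot DY\nabla v_r-|\nabla v_r|^2\operatorname{div}Y\big)dx. \tag{2.2}
$$
Here $\phi$ is a smooth function, $Y$ is a Lipschitz vector field, and both vanish near $K$.

**Lemma 2.1.** *Let $r_j\to r>L$ uniformly, with bounded Lipschitz constants. Then, for smooth $\psi$ on $\mathbb S^{n-1}$,*
$$
\int\psi\,q_{r_j}A_{r_j}\,d\hat\sigma\to\int\psi\,q_rA_r\,d\hat\sigma,\qquad
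\int\psi\,q_{r_j}^2r_j^{n-1}d\hat\sigma\to\int\psi\,q_r^2r^{n-1}d\hat\sigma. \tag{2.3}
$$
*If also $r_j\to r$ in $H^1(\mathbb S^{n-1})$, then $J(r_j)\to J(r)$.*

*Proof.* The domains are uniformly Lipschitz, so $v_{r_j}\to v_r$ in $H^1(\mathbb R^n\setminus K)$ (cf. [6]). Use (2.1) and (2.2) with $\phi=\psi(\hat x)$ and $Y=\psi(\hat x)\hat x$, both cut off near $K$. This proves (2.3).

Taking $\psi=1$ shows that the norms of $q_{r_j}$ in $L^2(r^{n-1}d\hat\sigma)$ converge to the norm of $q_r$. Under the additional assumption $A_{r_j}\to A_r$ in measure, with uniform upper and lower bounds. The first limit in (2.3) then gives $q_{r_j}\rightharpoonup q_r$ in $L^2$. Hence the convergence is strong, and $J(r_j)\to J(r)$. ∎

### 2.2. Solutions for small $g$

**Lemma 2.2.** *Let $n\ge3$, and fix $K\subset\overline B_1$ and $h>0$. For all sufficiently small $g$ there is a solution with strictly convex free boundary, and every solution satisfies $r>12$.*

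*Proof.* Let $V$ be the harmonic function outside $K$ that equals $h$ on $\Sigma$ and vanishes at infinity. Let $\mathcal H$ be the Banach space of bounded harmonic functions on $\{|x|>1/4\}$. As $\delta\to0$,
$$
V_\delta:=\delta^{2-n}V(\cdot/\delta)\to V_0:=\kappa|x|^{2-n}\quad\text{in }\mathcal H,
$$
for some $\kappa>0$.

For $\rho$ near $1$ in $X$, let $P_\rho S$ be the harmonic function in $D_\rho$ with boundary values $S$. Let $Q_\delta H$ be the decaying harmonic function outside $\delta K$ with boundary values $H$. The norm of $Q_\delta:C(\overline B_{1/2})\to\mathcal H$ is at most $(4\delta)^{n-2}$, and we set $Q_0=0$. With $S=(I-Q_\delta P_\rho)^{-1}V_\delta$, a comparison of boundary values gives
$$
\delta^{2-n}v_{\rho/\delta}(\cdot/\delta)=S-P_\rho S\qquad(\delta>0).
$$

Let $\mathcal F(\delta,\rho)\in C^{2,\alpha}(\mathbb S^{n-1})$ be the modulus of $\nabla(S-P_\rho S)$ on $\Gamma_\rho$. By Schauder theory on the pulled-back domain, $\mathcal F$ and $\partial_\rho\mathcal F$ are continuous up to $\delta=0$. We have $\mathcal F(0,1)=(n-2)\kappa$, and $\partial_\rho\mathcal F(0,1)$ multiplies spherical harmonics of degree $l$ by $-(n-2)\kappa(l+n-1)$. This operator is an isomorphism from $C^{3,\alpha}$ to $C^{2,\alpha}$, since inverting it amounts to solving a Robin problem in the ball.

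The implicit function theorem gives $\rho_\delta\to1$ in $X$ with $\mathcal F(\delta,\rho_\delta)=(n-2)\kappa$. Then $\rho_\delta/\delta$ is a strictly convex solution for $g=(n-2)\kappa\delta^{n-1}$.

Next suppose that $R=\min r\le12$, and put $\ell=\min L$. In $B_R\setminus K$, the function $v_r$ is at least $\min h$ times the capacitary potential of $\overline B_\ell$ in $B_R$. At a point of $\Gamma_r\cap\partial B_R$ we obtain $q_r\ge(n-2)\ell^{n-2}12^{1-n}\min h$. For smaller $g$, such an $r$ is not a solution. ∎

## 3. Construction of a barrier

In this section $n\ge3$, $K\subset\overline B_1$ and $h=|x|^\gamma$, so that $0\le v_r\le1$. We write $v=v_r$, $q=q_r$ and $\Gamma=\Gamma_r$.

### 3.1. Several lemmas

Fix $\varphi\in C_c^\infty(\{|x|>1\})$ with $0\le\varphi\le1$ and $\varphi=1$ on $\{2\le|x|\le7\}$. Put
$$
F(r)=\int_\Gamma\varphi\,q\,d\sigma .
$$
The Cauchy–Schwarz inequality bounds $\int\varphi q^2$ from below in terms of $F$ and the area of $\Gamma$. We need a bound that does not involve the area.

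**Lemma 3.1.** *There is $c=c(n)>0$ such that $\int_\Gamma\varphi\,q^2d\sigma\ge c\,F(r)^3$ for every $r\in X_L$.*

*Proof.* By (2.1), $F\le C$, and we may assume $F>0$. For $0<s\le1$ let $\Psi(y)=\int_0^y(s-\tau)_+d\tau$, so that $0\le\Psi\le s^2/2$. In $\{|x|>1\}$ we have, as distributions,
$$
\Delta\Psi(v)=s\,q\,d\sigma-1_{\{v<s\}}|\nabla v|^2 .
$$
Testing with $\varphi$ gives
$$
\int_{\{v<s\}}\varphi|\nabla v|^2\ge sF-Cs^2. \tag{3.1}
$$
Testing with a cutoff that equals one on $\operatorname{supp}\varphi$ gives
$$
\int_{\{v<s\}\cap\operatorname{supp}\varphi}|\nabla v|^2\le Cs. \tag{3.2}
$$
With $s=1$, this bounds $\nabla v$ in $L^2(\operatorname{supp}\varphi)$.

The function $\zeta=\varphi\Psi(v)\ge0$ belongs to $C^{1,1}(\overline\Omega_r)$. On $\Gamma$ it satisfies $\zeta=0$ and $-\partial_{\mathbf n}\zeta=s\varphi q$. Apply Green's formula to $\zeta$ and the subharmonic function $(|\nabla v|^2+\delta^2)^{1/2}$, and let $\delta\to0$. The result is
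$$
0\le\int_{\Omega_r}|\nabla v|\,\Delta\zeta+s\int_\Gamma\varphi q^2 .
$$
In $\Omega_r$ we have
$$
\Delta\zeta=-\varphi1_{\{v<s\}}|\nabla v|^2+2(s-v)_+\nabla\varphi\cdot\nabla v+\Psi(v)\Delta\varphi .
$$
By (3.2), the last two terms contribute at most $Cs^2$. Therefore
$$
\int_{\{v<s\}}\varphi|\nabla v|^3\le s\int_\Gamma\varphi q^2+Cs^2 .
$$

By Hölder's inequality and (3.1), the left side is at least $c(sF-Cs^2)_+^{3/2}$. Take $s=\kappa F^3$, with $\kappa=\kappa(n)$ so small that $s\le1$ and $Cs\le F/2$. We obtain
$$
\int_\Gamma\varphi q^2\ge(c\kappa^{1/2}-C\kappa)F^3,
$$
and the coefficient is positive for small $\kappa$. ∎

Let $m(r)$ be the mean of $v_r$ over $\partial B_3$. It is continuous on $X_L$. One of its level sets will be the barrier.

**Lemma 3.2.** *Suppose that $K$ carries a probability measure $\nu$ with bounded density such that*
$$
\int|x-y|^{2-n}d\nu(y)\le C_0\qquad\text{for all }x. \tag{3.3}
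$$
*There are $m_0,c_0,g_1>0$, depending only on $n,\gamma,C_0$, such that for $r\in X_L$:*

1. *if $\min r\ge6$, then $m(r)\ge2m_0$;*
2. *if $m(r)=m_0$ and $g\le g_1$, then $J(r)\ge c_0$.*

*Proof.* Let $G\nu$ be the Green potential of $\nu$ in $B_6$, normalized by the singularity $|x-y|^{2-n}$. Its mean over $\partial B_3$ is $3^{2-n}-6^{2-n}$. Fix $\tau\in(0,1)$ so small that
$$
U=\tau^\gamma\big(C_0^{-1}G\nu-(\tau/|x|)^{n-2}\big)
$$
has positive mean over $\partial B_3$, and call this mean $2m_0$.

The function $U$ is harmonic in $B_6\setminus K$. It is at most $\tau^\gamma\le1$ everywhere, and it is nonpositive on $\partial B_6$ and for $|x|\le\tau$. In particular $U\le h$ on $\Sigma$. If $\min r\ge6$, the maximum principle gives $U\le v$ in $B_6\setminus K$, which proves (1).

For (2), let $E=\mathbb R^n\setminus D_r$, and let $W\ge0$ be the decaying solution of $-\Delta W=\varphi q\,d\sigma$. It is continuous, and its mean over $\partial B_R$ is at most $CFR^{2-n}$. The function $v+W$ is nonnegative and harmonic in $\{2<|x|<7\}$, with mean at least $m_0$ over $\partial B_3$. Harnack's inequality gives $c_1>0$ such that
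$$
W=v+W\ge c_1\qquad\text{on }E\cap\{3\le|x|\le6\}.
$$

Since $D_r$ is star-shaped, $2E\subset E$. Hence, for large $I$, the superharmonic function
$$
\widetilde W(x)=c_1^{-1}\sum_{i=0}^IW(2^ix)
$$
is at least one on $E\cap\overline B_6$. Thus $U\le v+\widetilde W$ on $E\cap\overline B_6$, on $\Sigma$ and on $\partial B_6$. By the maximum principle the inequality holds throughout $B_6\setminus K$. Averaging over $\partial B_3$ yields
$$
2m_0\le m_0+CF\sum_{i\ge0}2^{-i(n-2)} .
$$
So $c\le F\le C$. Lemma 3.1 now gives
$$
2J\ge\int_\Gamma\varphi\,(q^2-2gq)\,d\sigma\ge cF^3-2gF,
$$
which proves (2) for small $g_1$. ∎

### 3.2. The fixed boundary and the trapped shape

Fix $\Theta\ge10$, and let $\varepsilon>0$ be small. Constants in this subsection depend only on $n$ and $\gamma$.

Choose a maximal $5\varepsilon$-separated set $\{y_i\}\subset\mathbb S^{n-1}$. Its cardinality is comparable to $\varepsilon^{1-n}$. Let $\theta(\hat x)$ be the geodesic distance to this set, and put
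$$
\mathcal G(\theta)=\int_\theta^\varepsilon(\sin s)^{2-n}ds .
$$
The function $\mathcal G(\theta(\hat x))$ is harmonic on the sphere where $0<\theta<\varepsilon$. Define $\omega$ by $\mathcal G(2\omega)=\varepsilon^{1-n}$. Since $\mathcal G(\varepsilon/4)\le C\varepsilon^{3-n}$, we have $2\omega<\varepsilon/4$. Let $L$ be any smooth function with
$$
1/\Theta\le L\le1,\qquad L=1\ \text{ where }\theta\le\omega,\qquad L=1/\Theta\ \text{ where }\theta\ge2\omega .
$$

**Lemma 3.3.** *This set $K$ satisfies (3.3) with $C_0=C_0(n)$.*

*Proof.* Let $\nu$ be normalized Lebesgue measure on $\{\theta\le\omega,\ 1/2\le|x|\le1\}$. Each component has mass at most $C\varepsilon^{n-1}$. Put $k(\delta)=\delta^{3-n}$ if $n\ge4$, and $k(\delta)=\log(4/\delta)$ if $n=3$. If $\hat x$ and $\hat y$ make the angle $\delta$, then
$$
\int_{1/2}^1|x-\rho\hat y|^{2-n}d\rho\le Ck(\delta).
$$
At most one $y_i$ lies within distance $2\varepsilon$ of $\hat x$. Its component contributes at most
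$$
C\varepsilon^{n-1}k(\omega)\le C\varepsilon^{n-1}\big(\mathcal G(2\omega)+k(\varepsilon)\big)\le C .
$$
By separation, the other components together contribute at most $C\int_0^\pi k(\delta)\delta^{n-2}d\delta\le C$. ∎

We now surround each needle by its own finger. Put
$$
R_0=e/\Theta,\qquad t=\log(|x|/R_0),\qquad T=\log(2/R_0)\ge1 .
$$
The central ball of $K$ is $\{t\le-1\}$. Let $a(s)=(1+e^{-s})^{-1}$. Fix a smooth function $b$ with $b=3/2$ on $[0,1]$, $b'<0$ on $(1,2)$ and $b=1/2$ on $[2,\infty)$. Define
$$
\Xi(x)=a\Big(\frac t\varepsilon\Big)+a\Big(\frac{t-T}\varepsilon\Big)-b\Big(\frac\theta\varepsilon\Big).
$$

We have $\partial_t\Xi>0$. Moreover $\Xi<0$ for $t\le-\varepsilon$ and $\Xi>0$ for $t\ge T+\varepsilon$. Hence $\{\Xi=0\}=\Gamma_{r_0}$ for a smooth function $r_0<3$. The domain $D_{r_0}$ contains $\{t\le-\varepsilon\}$ and $\{\theta\le\varepsilon,\ |x|\le2\}$, so $r_0>L$. Its geometry has three properties.

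**(G1)** Each $x\in\Gamma_{r_0}$ has an exterior tangent ball $B(p_x,\varrho_x)$ with $\varrho_x=c\varepsilon|x|$.

**(G2)** The part of $\Gamma_{r_0}$ in the layer $j\varepsilon\le t\le(j+1)\varepsilon$ has area at most $C(R_0e^{j\varepsilon})^{n-1}$.

**(G3)** There is a constant $H\ge2$ such that the balls $B(p_x,H\varrho_x)$ cover $D_{r_0}\cap\{t\ge0\}$.

To verify them, note that $|D^2\Xi|\le C(\varepsilon|x|)^{-2}$. On $\Gamma_{r_0}$ we also have $|\nabla\Xi|\ge c(\varepsilon|x|)^{-1}$. If $|t|\le\varepsilon$ or $|t-T|\le\varepsilon$, this bound comes from $\partial_t\Xi$. Otherwise $b(\theta/\varepsilon)\in[a(1),1+a(-1)]\subset(1/2,3/2)$, and it comes from $b'$.

Taylor's formula now gives (G1). It also shows that, in each ball of radius $c\varepsilon|x|$, the surface $\Gamma_{r_0}$ lies in a graph of bounded slope. A layer is covered by $C\varepsilon^{1-n}$ such balls, which gives (G2). Finally, $\Xi>0$ when $t\ge0$ and $\theta\ge2\varepsilon$. So every point $x$ of $D_{r_0}\cap\{t\ge0\}$ is within $2\varepsilon|x|$ of $\Gamma_{r_0}$, and (G3) follows.

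**Lemma 3.4.** *If $\beta=n-3+2\gamma>0$, then*
$$
\int_{\Gamma_{r_0}}q_{r_0}^2\,d\sigma\le C(\Theta^{-\beta}+\varepsilon).
$$

*Proof.* We first subtract the field of the needles. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Put
$$
\psi=\min\{1,\ \varepsilon^{n-1}\chi(\theta/\varepsilon)\,\mathcal G(\theta)\},\qquad
\widetilde\psi(x)=\chi(|x|/2)\,|x|^\gamma\psi(\hat x).
$$
On the sphere, $\psi$ is superharmonic where $\theta<\varepsilon/2$. Where $\theta>\varepsilon/4$ it is smooth, with second derivatives bounded by $C$. Hence $\Delta\widetilde\psi\le C|x|^{\gamma-2}$ away from the origin. Also $\widetilde\psi=h$ on $\Sigma\cap\{t>-1\}$, and $\widetilde\psi=0$ near $\Gamma_{r_0}$.

On $\{t>-1\}$ define $z=(v_{r_0}-\widetilde\psi)_+$ in $\Omega_{r_0}$, and $z=0$ elsewhere. This function is continuous and equals $v_{r_0}$ near $\Gamma_{r_0}$. It satisfies
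$$
\Delta z\ge-C|x|^{\gamma-2}\quad\text{in }\{t>-1\},\qquad \limsup_{t\downarrow-1}z\le\Theta^{-\gamma}. \tag{3.4}
$$

Let $M(\tau)=\sup_{\{t\ge\tau\}}z/|x|^\gamma$. Since $\Delta t=(n-2)|x|^{-2}$, comparison in the shell $-1<t<0$ gives $z\le R_0^\gamma(M(0)-Ct)$ there. Thus
$$
M(-\tau)\le e^{\gamma\tau}\big(M(0)+C\tau\big),\qquad 0\le\tau<1. \tag{3.5}
$$

Fix $x\in\Gamma_{r_0}$ and let $B=B(p_x,2H\varrho_x)$. On $B$ the variable $t$ oscillates by at most $H'\varepsilon$, with a constant $H'$. By (3.4), the function
$$
y\mapsto z(y)+C|x|^{\gamma-2}\big(|y-p_x|^2-\varrho_x^2\big)
$$
is subharmonic in $B$. It vanishes on $\partial B(p_x,\varrho_x)$. Between the two spheres we therefore have
$$
z(y)\le\Big(\sup_Bz+C\varepsilon^2|x|^\gamma\Big)\frac{1-(\varrho_x/|y-p_x|)^{n-2}}{1-(2H)^{2-n}}. \tag{3.6}
$$

For $|y-p_x|\le H\varrho_x$, the last factor is bounded by a constant less than one. By (G3), there is a constant $\vartheta<1$ such that, for small $\varepsilon$,
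$$
M(\tau)\le\vartheta M(\tau-H'\varepsilon)+C\varep^2,\qquad\tau\ge0 .
$$
Taking $\tau=0$ and using (3.5) gives $M(0)\le C\varepsilon$. Iteration, together with (3.5), then yields
$$
M(\tau)\le C\varepsilon\big(e^{-c\tau/\varepsilon}+\varepsilon\big)\qquad\text{for }\tau\ge-(H'+1)\varepsilon .
$$
Letting $y\to x$ along the normal in (3.6), we get
$$
q_{r_0}(x)\le C|x|^{\gamma-1}\big(e^{-ct/\varepsilon}+\varepsilon\big).
$$
Finally, (G2) gives
$$
\int_{\Gamma_{r_0}}q_{r_0}^2\,d\sigma\le C\sum_{-1\le j\le T/\varepsilon+1}(R_0e^{j\varepsilon})^\beta\big(e^{-2cj}+\varepsilon^2\big)\le C(R_0^\beta+\varepsilon).\qquad∎
$$

### 3.3. The barrier and the Ritz–Galerkin method

*Proof of Theorem 1.1.* Use the construction above with a small $\varepsilon\le\Theta^{-\beta}$. By Lemma 3.3, the constants $m_0,c_0,g_1$ of Lemma 3.2 depend only on $n$ and $\gamma$. Choose $g_0\le g_1$ so small that Lemma 2.2 applies and $g_0^2\,\sigma(\Gamma_{r_0})\le\Theta^{-\beta}$.

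Assertion (1) follows from Lemma 2.2. Lemma 3.4 gives
$$
J(r_0)\le\int_{\Gamma_{r_0}}(q_{r_0}^2+g^2)\,d\sigma\le C\Theta^{-\beta}.
$$
Since $r_0<3$, we have $m(r_0)=0$. Every solution satisfies $m\ge2m_0$, by Lemmas 2.2 and 3.2(1). A path from $r_0$ to a solution therefore meets the set $\{m=m_0\}$, on which $J\ge c_0$. ∎

*Proof of Corollary 1.2.* Choose $\Theta$ so large that $J(r_0)<c_0/2$. For large $N$ the set
$$
\mathcal W=\{r\in V_N\cap X_L:\ m(r)\le m_0,\ J(r)\le c_0/2\}
$$
contains an approximation of $r_0$. If $n\ge6$, we add the constraint $r\ge L+\eta$ to this definition. We claim that $\mathcal W$ is compact.

By (2.1), the integral of $q_r$ over $\Gamma_r\setminus B_2$ is bounded. Since $(q-g)^2\ge g^2-2gq$, the area of $\Gamma_r\setminus B_2$ is bounded on $\mathcal W$. Thus $\int r^{n-1}d\hat\sigma$ is bounded, and $\mathcal W$ is bounded in $V_N$. This proves the claim for $n\ge6$.

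For $n\le5$ we must also keep $\Gamma_r$ away from $\Sigma$. Constants may now depend on $K$ and $\mathcal W$. Suppose that $d=r(\hat x)-L(\hat x)$ is small. The interior tangent ball of $D_r$ at $r(\hat x)\hat x$, with radius $Cd$, contains the ball
$$
B\big((L(\hat x)-d)\hat x,\ cd\big)\subset K
$$
at distance at least $cd$ from its boundary. Comparison with the capacitary potential of this pair of balls gives $q_r(\hat x)\ge c/d$.

Near a minimum point $\hat x_0$ of $r-L$, with minimum value $d_0$, we have $d\le d_0+C|\hat x-\hat x_0|^2$. Since $n-1\le4$, it follows that $\int q_r^2\to\infty$ as $d_0\to0$. So $d_0$ is bounded below on $\mathcal W$, and the claim follows.

Let $r_N$ minimize $J$ on $\mathcal W$. By Lemma 3.2(2), $m(r_N)<m_0$. Hence $r_N$ is a local minimizer in the stated class. Lemma 3.2(1) gives $\min r_N<6$, whereas every solution exceeds $12$. ∎

## 4. Optimality of the exponent

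Now let $n\ge2$ and $h\equiv1$. We build a path from $r_0$ to the solution by gradually releasing two obstacles.

### 4.1. A problem with two obstacles

Consider data $(K,D^-,D^+,g)$ of the following kind. The set $K$ is compact with smooth boundary, $D^+\supset K$ is a bounded domain, and $D^-\subset D^+$ is either empty or a domain meeting the interior of $K$. Minimize
$$
\mathcal E(v)=\int|\nabla v|^2dx+g^2\big|\{v>0\}\cup D^-\big|
$$
over all $v\in H_0^1(D^+)$ with $0\le v\le1$ and $v=1$ on $K$.

A minimizer exists by the direct method. It is superharmonic in $D^-$, and hence positive there. A dilation with ratio $\mu$ maps minimizers to minimizers for the dilated sets and the constant $g/\mu$.

**Lemma 4.1.** *Let $v_1,v_2$ be minimizers for data with $K_1\subset K_2$, $D_1^\pm\subset D_2^\pm$ and $g_1>g_2$. Then $\{v_1>0\}\subset\{v_2>0\}$ up to a null set.*

*Proof.* Let $w_i=g_i^2\,1_{\mathbb R^n\setminus D_i^-}$. The function $\min(v_1,v_2)$ is admissible for the first problem and $\max(v_1,v_2)$ for the second. Moreover,
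$$
\mathcal E_1(\min(v_1,v_2))+\mathcal E_2(\max(v_1,v_2))=\mathcal E_1(v_1)+\mathcal E_2(v_2)-\int_{\{v_1>0=v_2\}}(w_1-w_2).
$$
By minimality, the last integral is nonpositive. But $w_1-w_2\ge g_1^2-g_2^2>0$ outside $D_2^-$, and $v_2>0$ in $D_2^-$. ∎

Fix $r_0\in X_L$ and write $q_0=q_{r_0}$. For each $\lambda\ge1$, choose a minimizer for the data $(K,\lambda^{-1}D_{r_0},\lambda D_{r_0},g)$.

**Lemma 4.2.** *This minimizer equals $v_{r_\lambda}$ for a Lipschitz function $r_\lambda$ with $r_0/\lambda\le r_\lambda\le\lambda r_0$. Moreover:*

1. *$r_\lambda-L$ has a positive lower bound, and the Lipschitz constants are bounded for bounded $\lambda$;*
2. *$r_\lambda/\lambda$ is nonincreasing in $\lambda$, and $\lambda r_\lambda$ is nondecreasing;*
3. *$q_{r_\lambda}\le g$ a.e. on $\{r_\lambda<\lambda r_0\}$, and $q_{r_\lambda}\ge g$ a.e. on $\{r_\lambda>r_0/\lambda\}$;*
4. *for large $\lambda$, $r_\lambda$ is the unique solution of $(\mathbf P)$.*

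*Proof.* For bounded $\lambda$, the sets $K$ and $\lambda^{\pm1}D_{r_0}$ are star-shaped with respect to every point of a fixed ball about the origin. Compare the minimizer with its dilations about these points, using Lemma 4.1. The set of density points of its positivity set is then star-shaped with respect to the same ball. Up to a null set it is therefore a domain $D_{r_\lambda}$, with a uniform Lipschitz bound.

The set $K$ is a union of closed balls $B$ of one fixed radius. Let $B^+\subset D_{r_0}$ be concentric with $B$ and of a slightly larger fixed radius. By Schwarz symmetrization, the data $(B,\emptyset,B^+,2g)$ have a radial minimizer. Its positivity set is a ball strictly larger than $B$. By Lemma 4.1, $D_{r_\lambda}$ contains a fixed neighbourhood of $K$. This proves (1). The minimizer belongs to $H^1_0(D_{r_\lambda})$, so it equals $v_{r_\lambda}$.

Let $\mu>1$. Compare each of the problems with parameters $\lambda$ and $\mu\lambda$ with the $\mu$-dilation of the other. Lemma 4.1 gives $r_{\mu\lambda}\le\mu r_\lambda$ and $r_\lambda\le\mu r_{\mu\lambda}$, which is (2).

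Let $\psi\ge0$ be smooth on the sphere. Deform the minimizer by $x\mapsto x+\tau Y(x)$, where
$$
Y=\psi\,(\lambda^{\pm1}r_0-r_\lambda)\,\hat x
$$
is cut off near $K$. This is admissible for small $\tau>0$. By (2.2), minimality gives
$$
\int(g^2-q_{r_\lambda}^2)\,\psi\,(\lambda^{\pm1}r_0-r_\lambda)\,r_\lambda^{n-1}d\hat\sigma\ge0 .
$$
This proves (3).

For large $\lambda$, the inner obstacle lies in the interior of $K$. Compare with a radial minimizer for the data $(\overline B_R,B_R,B',g/2)$, where $R=\max L$ and $B'\supset\lambda D_{r_0}\cup B_{2R}$ is a ball about the origin. Its positivity set is a ball whose volume is bounded independently of $B'$. Hence $r_\lambda$ is bounded independently of $\lambda$, and eventually it touches neither obstacle.

Near $\Gamma_{r_\lambda}$ we then have a local minimizer of the Alt–Caffarelli functional with a Lipschitz free boundary. Such a boundary is smooth, and $|\nabla v|=g$ on it [3, 4, 18]; see also [23]. So $r_\lambda$ is a solution.

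Finally, suppose that two solutions satisfy $\mu=\max(r/r')>1$. The maximum principle gives $v_r\le v_{r'}(\cdot/\mu)$. At a touching point this yields $g\le g/\mu$, a contradiction. ∎

### 4.2. The functional along the path

**Lemma 4.3.** *For every $\lambda\ge1$ we have $q_{r_\lambda}\le\max(g,\max q_0)$ a.e., and*
$$
J(r_\lambda)\le\Theta^{\max(n-3,0)}J(r_0).
$$

*Proof.* We may assume $\lambda>1$. Write $q=q_{r_\lambda}$. By Lemma 4.2(3), $q=g$ a.e. off the two contact sets. On each contact set, $\Gamma_{r_\lambda}$ has the same normal as the obstacle almost everywhere.

On $\lambda\Sigma$ we have
$$
v_{r_\lambda}\le\kappa:=\min\{1,(\Theta/\lambda)^{n-2}\},
$$
because $v_{r_\lambda}\le\min\{1,(\max L/|x|)^{n-2}\}$. Also, $v_{r_\lambda}$ is subharmonic outside $K$ and vanishes on $\lambda\Gamma_{r_0}$. Hence $v_{r_\lambda}\le\kappa\,v_{r_0}(\cdot/\lambda)$ outside $\lambda K$. Almost everywhere on $\{r_\lambda=\lambda r_0\}$ this gives $g\le q\le\kappa q_0/\lambda$. Since $\kappa/\lambda\le1$, we obtain there
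$$
(q-g)^2A_{r_\lambda}\le\kappa^2\lambda^{n-3}(q_0-g)^2A_{r_0}.
$$
The cases $\lambda\le\Theta$ and $\lambda\ge\Theta$ both give $\kappa^2\lambda^{n-3}\le\Theta^{\max(n-3,0)}$.

Similarly, $v_{r_\lambda}$ is superharmonic in $D_{r_\lambda}$, so $v_{r_\lambda}\ge v_{r_0}(\lambda\,\cdot)$. Almost everywhere on $\{r_\lambda=r_0/\lambda\}$ we get $\lambda q_0\le q\le g$, and hence
$$
(q-g)^2A_{r_\lambda}\le(q_0-g)^2A_{r_0}.
$$
Integrating over the two disjoint contact sets finishes the proof. ∎

**Lemma 4.4.** *The map $\lambda\mapsto r_\lambda$ is continuous from $[1,\infty)$ to $H^1(\mathbb S^{n-1})$.*

*Proof.* Continuity in the uniform norm follows from Lemma 4.2(2). Let $\lambda_j\to\lambda$ be a monotone sequence with $\lambda_j>1$. By the same lemma, both contact sets decrease as the parameter increases. So each direction $\hat x$ eventually stays in the outer contact set, eventually stays in the inner one, or eventually stays in neither. Let $Z$ be the set of directions of the third kind.

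Outside $Z$, we have $\nabla r_{\lambda_j}=\lambda_j^{\pm1}\nabla r_0\to\nabla r_\lambda$ almost everywhere.

On $Z$, we have $q_{r_{\lambda_j}}\to g$ almost everywhere. The functions $q_{r_{\lambda_j}}$ are uniformly bounded, so (2.3) extends to bounded measurable $\psi$. Its second limit gives $q_{r_\lambda}=g$ a.e. on $Z$. Its first limit then gives
$$
\int_ZA_{r_{\lambda_j}}d\hat\sigma\to\int_ZA_{r_\lambda}d\hat\sigma .
$$
The gradients are bounded and converge weakly, and $A_r$ is uniformly convex in $\nabla r$ on bounded sets. They therefore converge strongly in $L^2(Z)$. ∎

*Proof of Theorem 1.3.* Existence and uniqueness are contained in Lemma 4.2(4). Choose $\Lambda$ such that $r_\Lambda$ is the solution. The path $r_\lambda$, $1\le\lambda\le\Lambda$, starts at $r_0$. It is uniformly Lipschitz, stays away from $L$, and is continuous in $H^1$.

Mollify this path by averaging over rotations with a smooth approximate identity. The result is a continuous path in $X_L$. The Lipschitz bound is preserved, and the mollifications converge in $H^1\cap C^0$, uniformly in $\lambda$. Join the two ends to $r_0$ and $r_\Lambda$ by straight segments.

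By Lemma 2.1 and compactness, the maximum of $J$ along the resulting path tends to $\max_\lambda J(r_\lambda)$ as the mollification parameter tends to zero. Lemma 4.3 completes the proof. ∎

## 5. Motivations and discussions

The construction uses the fact that $\int q^2d\sigma$ can be made small in two ways. One can move $\Gamma$ far away, as the solution does for small $g$. One can also spread a bounded flux over a very large area, as the fingers of $r_0$ do. Lemma 3.2 says that passing from the second regime to the first has a fixed cost.

A star-shaped domain must close its fingers near the origin. Closing them at radius $R$ costs about $R^{n-1}(R^{\gamma-1})^2=R^\beta$. This tends to zero with $R$ exactly when $\beta>0$, which explains the role of dimension three. Table 1 summarizes the resulting bounds for $\Theta\ge10$.

**Table 1.** The supremum of $\mathcal B(r_0)/J(r_0)$ over $g>0$, over $L$ with $\max L/\min L=\Theta$, and over $r_0$ with $J(r_0)>0$.

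| Dirichlet datum | dimension | worst ratio |
|---|---|---|
| $h\equiv1$ | $n=2,3$ | $1$ |
| $h\equiv1$ | $n\ge4$ | between $c\,\Theta^{n-3}$ and $\Theta^{n-3}$ |
| $h=\lvert x\rvert^\gamma$, $\gamma>0$ | $n\ge3$ | at least $c\,\Theta^{n-3+2\gamma}$ |

**Remark 5.1.** For constant data the barrier is created by the least-squares formulation. The variational functional
$$
\int_{\Omega_r}\big(|\nabla v_r|^2+g^2\big)dx
$$
of [11] is nonincreasing along the path $r_\lambda$ in every dimension, because the constraints are relaxed as $\lambda$ grows.

**Remark 5.2.** The barrier concerns paths of star-shaped domains, which is the class used in [12, 16]. We do not claim that the infimum of $J$ behind the barrier is attained in $X_L$; the false local minimizers obtained here are those of the discrete problems. The case $n=2$ with nonconstant $h$ is not treated. Standard elliptic facts used without comment can be found in [19].
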